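# A SHARP BOUND FOR UNIVERSAL BARRIER FUNCTIONS AND THE AFFINE ISOPERIMETRIC INEQUALITY FOR CONVEX CURVES IN EVEN DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the cone generated by a Chebyshev system of $n+1$ functions over $m$ points, we compare the universal barrier function with $(n+1)/m$ times the logarithmic barrier. We bound the difference from below in terms of the $m$ cyclically consecutive minors of the system. The bound is sharp for even $n$. In the limit it bounds the volume of the convex hull of a convex $C^n$ curve in $\mathbf R^n$ from below in terms of its affine length. For even $n$ the constant is the best possible, and only affine images of the trigonometric moment curve attain it. This extends Blaschke's affine isoperimetric inequality from the plane to all even dimensions. We also find the best constant for $n=3$.

**Key words.** universal barrier, Chebyshev systems, convex curves, affine isoperimetric inequality

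**AMS subject classifications.** 90C51, 52A40, 53A15, 15B48

## 1. Introduction

Faybusovich and Gekhtman [3] calculated the universal barrier function [7]

$$\Phi(x)=\ln I(x),\qquad I(x)=\int_{K^*}e^{-\langle x,y\rangle}dy,$$

of the cone $K=\{x:\langle x,v_i\rangle\ge0,\ i=1,\dots,m\}$ generated by a Chebyshev system $v_1,\dots,v_m\in\mathbf R^{n+1}$. They contrast it with the logarithmic barrier $F(x)=-\sum_i\ln\langle x,v_i\rangle$, whose parameter grows with $m$.

The function $\Phi-\frac{n+1}{m}F$ is constant along rays. How small can it be? The question needs a normalization, since this function changes when the $v_i$ are rescaled or linearly transformed. Both effects disappear if we subtract the mean of the logarithms of the minors $\delta_1,\dots,\delta_m$ formed by $n+1$ cyclically consecutive vectors. We prove that

$$\Phi(x)\ \ge\ \frac{n+1}{m}F(x)+\frac1m\sum_{i=1}^m\ln\delta_i+\ln c_{m,n}\tag{1.1}$$

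with an explicit constant $c_{m,n}$. For even $n$, equality characterizes the trigonometric system on equally spaced points. For $n=2$ this is the inequality of Rényi and Sulanke [10] for the triangles formed by consecutive vertices of a convex polygon.

When the finite set fills an interval, (1.1) becomes an inequality for a convex $C^n$ curve $\gamma$ in $\mathbf R^n$:

$$\mathrm{vol}(\mathrm{conv}\,\gamma)\ \ge\ c_n\Big(\frac{L}{2\pi}\Big)^{N},\qquad L=\int\det[\gamma',\dots,\gamma^{(n)}]^{1/N}dt,\qquad N=\frac{n(n+1)}2.\tag{1.2}$$

Here $L$ is the affine length. For even $n$ our $c_n$ is the best possible, and we find all cases of equality. A separate argument gives the best constant for $n=3$. For odd $n\ge5$ we prove (1.2) but do not determine the best constant.

For $n=2$, (1.2) is Blaschke's inequality $L^3\le8\pi^2\,\mathrm{area}$ [1]. Its usual generalization concerns hypersurfaces and says nothing about curves. Schoenberg [11] and Nudelman [8] found sharp *upper* bounds for the same volume in terms of Euclidean length. Lower bounds in terms of affine length arise in harmonic analysis, with unspecified constants and under other hypotheses (Oberlin [9], Gressman [4]). To our knowledge, the best constant in (1.2) was not known for any $n\ge3$.

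Our proof combines the formula of [3] with a minimum principle for geometric means of minors (Theorem 1). For $n=1$ this principle contains an inequality of Tabachnikov [12]. We also recall that V. Ogranovich used geometric means over cyclic shifts for the minors of $2\times m$ matrices. Other extremal properties of the trigonometric configuration, including one due to Rietsch, are discussed by Karp [6].

## 2. Cyclic means of minors

Let $m\ge n+2$. The vectors $v_1,\dots,v_m\in\mathbf R^{n+1}$ form a *Chebyshev system* if

$$p_J=\det[v_{j_0},\dots,v_{j_n}]>0$$

for every $J=\{j_0<\dots<j_n\}\subset[1,m]$. We read indices modulo $m$, but always list them in increasing order in $[1,m]$ when forming $p_J$. A *block* of $J$ is a maximal cyclic interval contained in $J$. Put

$$\delta_i=p_{\{i,\dots,i+n\}},\qquad g_J=\Big(\prod_{l=1}^m p_{J+l}\Big)^{1/m},\qquad \delta=\Big(\prod_{i=1}^m\delta_i\Big)^{1/m}.$$

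Define $e(t)\in\mathbf R^{n+1}$ by

$$e(t)=\big(1,\ \sqrt2\cos t,\ \sqrt2\sin t,\ \dots,\ \sqrt2\cos\tfrac{nt}2,\ \sqrt2\sin\tfrac{nt}2\big)^T\qquad(n\text{ even}),$$

$$e(t)=\sqrt2\,\big(\cos\tfrac t2,\ \sin\tfrac t2,\ \cos\tfrac{3t}2,\ \sin\tfrac{3t}2,\ \dots,\ \cos\tfrac{nt}2,\ \sin\tfrac{nt}2\big)^T\qquad(n\text{ odd}).$$

This vector is a unitary image of $(\exp(\mathrm i(l-n/2)t))_{l=0}^n$. The Vandermonde formula therefore gives

$$\det[e(t_0),\dots,e(t_n)]=\prod_{i<j}2\sin\frac{t_j-t_i}2\tag{2.1}$$

up to a sign depending only on $n$. The calculation in Lemma 2 below shows that this sign is plus.

We call the vectors $e_i=e(2\pi(i-1)/m)$ the *regular system*, and mark its minors by the superscript $0$. By (2.1), $p^0_{J+1}=p^0_J$ and

$$\delta^0=s_1^n\,s_2^{n-1}\cdots s_n,\qquad s_l=2\sin\frac{\pi l}m.$$

LEMMA 1. *Let $J'=J+1$ and $i\in J\setminus J'$. For every Chebyshev system,*

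$$p_J\,p_{J'}=\sum_{j\in J'\setminus J}p_{(J\setminus i)\cup j}\ p_{(J'\setminus j)\cup i}.\tag{2.2}$$

**Proof.** Expand $v_i$ in the basis $(v_j)_{j\in J'}$ by Cramer's rule and substitute the result into $p_J$. The terms with $j\in J$ vanish, and we obtain (2.2) up to the signs caused by reordering columns.

The sign of the $j$-th term is $(-1)^{a+a'}$, where $a$ and $a'$ count the elements of $J$ and of $J'$ strictly between $i$ and $j$. Elements of $J\cap J'$ are counted twice. The set $J\setminus J'$ consists of the first elements of the blocks of $J$, and $J'\setminus J$ of the elements immediately following them. These two sets alternate, so an even number of their elements lies between $i$ and $j$. Thus every sign is plus. ∎

EXAMPLE 1. *For $n=2$, $m=6$, $J=\{1,3,5\}$ and $i=1$, the identity is*

$$p_{135}\,p_{246}=p_{235}\,p_{146}+p_{345}\,p_{126}+p_{356}\,p_{124}.$$

*For the regular system it reads $27=12+3+12$.*

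THEOREM 1. *For every Chebyshev system and every $J$ with $n+1$ elements,*

$$\frac{g_J}{p^0_J}\ \ge\ \frac{\delta}{\delta^0}.$$

**Proof.** Put $r_J=g_J/p_J^0$ and $r_*=\min_Jr_J$. Among the sets with $r_J=r_*$, choose one whose longest block is as long as possible. If $J$ is a single block, then $r_*=\delta/\delta^0$ and we are done.

Otherwise, fix a longest block and let $i$ be the first element of another block. Write $A_j=(J\setminus i)\cup j$ and $B_j=(J'\setminus j)\cup i$. Take the geometric mean of the $m$ cyclic shifts of (2.2). Since $g_{J'}=g_J$, Hölder's inequality gives

$$g_J^2\ \ge\ \sum_j g_{A_j}g_{B_j}.$$

For the regular system, (2.2) says that the positive numbers $w_j=p^0_{A_j}p^0_{B_j}/(p_J^0)^2$ sum to $1$. Hence

$$r_*^2\ \ge\ \sum_jw_j\,r_{A_j}r_{B_j}\ \ge\ r_*^2,$$

and $r_{A_j}=r_*$ for every $j$. If $j$ is the element following the fixed block, then $A_j$ has a longer block than $J$. This contradicts the choice of $J$. ∎

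## 3. Lower bounds for universal barrier functions

Put $k=\lceil n/2\rceil$, and let $\epsilon_n=1$ for even $n$ and $\epsilon_n=2$ for odd $n$. By a *pair* we mean a set $\{i,i+1\}$. The following is Theorem 2 of [3], with its index sets written out.

PROPOSITION 1. *For $x\in\mathrm{int}(K)$,*

$$I(x)=\sum_J\frac{p_J}{\prod_{j\in J}\langle x,v_j\rangle}.$$

*For even $n$, the sum runs over the unions of $\{1\}$ with $k$ disjoint pairs in $[2,m]$. For odd $n$, it may be taken over the unions of $k$ disjoint pairs in $[1,m]$, or over the unions of $\{1,m\}$ with $k-1$ disjoint pairs in $[2,m-1]$.*

We need a cyclically invariant version of this formula. From now on $\{m,1\}$ also counts as a pair, and a *matching* is a set of $k$ disjoint pairs. Define a list $\mathcal L$ and a number $\nu$ as follows.

- For odd $n$, $\mathcal L$ consists of all matchings, and $\nu=2$.
- For even $n$, $\mathcal L$ consists of all $(j,M)$, where $M$ is a matching not covering the index $j$, and $\nu=m$.

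Each $\theta\in\mathcal L$ covers $n+1$ indices and so defines a minor $p_\theta$. If $\langle x,v_i\rangle=1$ for all $i$, then

$$\nu I(x)=\sum_{\theta\in\mathcal L}p_\theta.\tag{3.1}$$

For odd $n$ this is the sum of the two formulas in Proposition 1. For even $n$, a cyclic renumbering of the $v_i$ is again a Chebyshev system with the same cone, and we add the $m$ resulting formulas.

LEMMA 2. *We have*

$$I^0:=\frac1\nu\sum_{\theta\in\mathcal L}p^0_\theta=\frac{m^k}{\epsilon_n}\,s_ns_{n-2}s_{n-4}\cdots,$$

*where the product has $k$ factors.*

**Proof.** Let $\omega=\sum_{i=1}^me_i\wedge e_{i+1}$, where $e_{m+1}=e(2\pi)=(-1)^ne_1$. Expanding the exterior power shows that, for odd $n$, $\omega^k/k!$ is the sum of the ordered minors over $\mathcal L$. For even $n$, $e_j\wedge\omega^k/k!$ is the part of that sum with a given $j$.

The coefficient of $\omega$ at the two coordinates of frequency $l/2$ equals $ms_l$. Every other coefficient is a sum over the $m$ nodes of harmonics with integer frequencies in $[1,n]$, and vanishes since $n<m$. Thus $\omega$ is block diagonal, and the formula follows. ∎

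Put

$$c_{m,n}=\frac{I^0}{\delta^0}=\frac{m^k\,s_ns_{n-2}s_{n-4}\cdots}{\epsilon_n\,s_1^ns_2^{n-1}\cdots s_n}.$$

THEOREM 2. *For every Chebyshev system and every $x\in\mathrm{int}(K)$,*

$$I(x)\ \ge\ c_{m,n}\prod_{i=1}^m\left(\frac{\delta_i}{\langle x,v_i\rangle^{n+1}}\right)^{1/m}.\tag{3.2}$$

*For even $n$, equality holds if and only if $v_i/\langle x,v_i\rangle=Ae_i$ for some matrix $A$ and all $i$.*

**Proof.** Neither side changes when a vector $v_i$ is multiplied by a positive number. So assume that $\langle x,v_i\rangle=1$ for all $i$, and put $r=\delta/\delta^0$. The list $\mathcal L$ and the numbers $p^0_\theta$ are invariant under cyclic shifts. Hence Theorem 1 gives

$$\sum_{\theta\in\mathcal L}p^0_\theta\ln\frac{p_\theta}{rp^0_\theta}=\sum_{\theta\in\mathcal L}p^0_\theta\ln\frac{g_\theta}{rp^0_\theta}\ \ge\ 0.$$

Apply the inequality $(\sqrt z-1)^2\le z-1-\ln z$ to $z=p_\theta/(rp_\theta^0)$, multiply by $rp^0_\theta$, and sum. By (3.1),

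$$\frac1\nu\sum_{\theta\in\mathcal L}\Big(\sqrt{p_\theta}-\sqrt{rp^0_\theta}\Big)^2\ \le\ I(x)-rI^0.\tag{3.3}$$

Since $rI^0=c_{m,n}\delta$, this proves (3.2).

Let $n$ be even and suppose that equality holds. By (3.3), $p_\theta=rp^0_\theta$ on $\mathcal L$. Thus for every matching $M$ and every $j$,

$$\det[v_j,v_M]=r\det[e_j,e_M].$$

By Gale's evenness condition, the functionals $\det[\,\cdot\,,e_M]$ define the facets of the pointed cone spanned by the $e_j$. They therefore span the dual space. So the row space of $[e_1,\dots,e_m]$ is contained in that of $[v_1,\dots,v_m]$. Both have dimension $n+1$, whence $v_j=Ae_j$.

Conversely, if $v_j=Ae_j$, then all minors are proportional and (3.1) gives equality. ∎

EXAMPLE 2. *For $n=2$ we obtain $c_{m,2}=m/(4\sin^2(\pi/m))$, the constant of [10]. For $n=4$ we obtain*

$$c_{m,4}=\frac{m^2}{256\,\sin^4(\pi/m)\,\sin^2(2\pi/m)\,\sin^2(3\pi/m)}.$$

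We now pass from finite sets to intervals. Let $n\ge2$.

DEFINITION 1. *Let $\gamma:[a,b]\to\mathbf R^n$ and $v=(1,\gamma)^T$. The curve $\gamma$ is* convex *if $\det[v(t_0),\dots,v(t_n)]$ is nonnegative for $t_0<\dots<t_n$ and not identically zero. It is* strongly convex *if it is $C^\infty$ and the quotient of this determinant by $\prod_{i<j}(t_j-t_i)$ extends to a positive continuous function on $[a,b]^{n+1}$.*

Up to a reflection, this includes every continuous arc meeting each hyperplane at most $n$ times and, for even $n$, every closed curve with this property. For a convex $C^n$ curve, $W=\det[\gamma',\dots,\gamma^{(n)}]$ is nonnegative, so $L=\int_a^bW^{1/N}dt$ is defined. If $v_i=v(t_i)$ and $x=(1,0,\dots,0)^T$, then $I(x)$ is $n!$ times the volume of the convex hull of the points $\gamma(t_i)$.

The next lemma is the standard Gaussian smoothing (see [5]).

LEMMA 3. *Let $\gamma$ be a convex $C^n$ curve. There are intervals $[a_l,b_l]$ increasing to $(a,b)$ and strongly convex curves $\gamma_l:[a_l,b_l]\to\mathrm{conv}\,\gamma$ with $\|\gamma_l-\gamma\|_{C^n[a_l,b_l]}\to0$. In particular, their affine lengths tend to $L$.*

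**Proof.** For each $t$, average $\gamma(s)$ over $[a,b]$ with the weight $\exp(-(t-s)^2/\sigma)$. As $\sigma\to0$, the resulting curve tends to $\gamma$ in $C^n$ on compact subsets of $(a,b)$.

By the Binet–Cauchy formula, its determinant at $t_0,\dots,t_n$ is a positive continuous multiple of

$$\int_{s_0<\dots<s_n}\det\big(\exp(2t_is_j/\sigma)\big)\,\det[v(s_0),\dots,v(s_n)]\,ds.$$

A nonzero sum of $n+1$ real exponentials has at most $n$ zeros, counted with multiplicity. Hence the first determinant divided by $\prod_{i<j}(t_j-t_i)$ is continuous and positive, and the averaged curve is strongly convex. It remains to choose $\sigma$ small enough for each interval. ∎

Put $G_n=1!\,2!\cdots n!$ and $n!!=n(n-2)(n-4)\cdots$.

THEOREM 3. *Every convex $C^n$ curve in $\mathbf R^n$ satisfies*

$$\mathrm{vol}(\mathrm{conv}\,\gamma)\ \ge\ c_n\Big(\frac L{2\pi}\Big)^N,\qquad c_n=\frac{(2\pi)^k\,n!!}{\epsilon_n\,n!\,G_n}.$$

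**Proof.** By Lemma 3 we may assume that $\gamma$ is strongly convex. Parametrize it by $[0,2\pi]$ proportionally to affine length, so that $W=(L/2\pi)^N$. Put $h=2\pi/m$ and $v_i=v((i-1)h)$.

On the diagonal, the quotient in Definition 1 equals $W/G_n$. Hence $\delta_i=Wh^N(1+o(1))$ as $m\to\infty$, uniformly for $i\le m-n$. The remaining $n$ minors $\delta_i$ lie between $Ch^N$ and $C'$, for positive constants $C,C'$ independent of $m$. Therefore $\delta=Wh^N(1+o(1))$.

Also $\delta^0=G_nh^N(1+o(1))$. Consequently,

$$r\to\frac{(L/2\pi)^N}{G_n},\qquad I^0\to\frac{(2\pi)^k\,n!!}{\epsilon_n}.\tag{3.4}$$

By Theorem 2, $n!\,\mathrm{vol}(\mathrm{conv}\,\gamma)\ge I(x)\ge rI^0$. Let $m\to\infty$. ∎

THEOREM 4. *Let $n=2k$ and*

$$\gamma_0(t)=(\cos t,\sin t,\dots,\cos kt,\sin kt).$$

*Equality holds in Theorem 3 if and only if $\gamma=A\circ\gamma_0\circ\phi$, where $A$ is an orientation-preserving affine bijection and $\phi$ is a nondecreasing map of $[a,b]$ onto $[0,2\pi]$.*

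We postpone the proof to the Appendix.

EXAMPLE 3. *We have $c_2=\pi$, which gives Blaschke's inequality. Next, $c_4=\pi^2/216$, so a convex $C^4$ curve in $\mathbf R^4$ satisfies*

$$L^{10}\le221184\,\pi^8\,\mathrm{vol}(\mathrm{conv}\,\gamma).$$

*For $\gamma_0$ we have $W=72$ and volume $\pi^2/3$.*

REMARK 1. *Let $v(t)$ be a $C^n$ Chebyshev system on $[a,b]$ with Wronskian $W_v$, and let $x(t)=\langle x,v(t)\rangle>0$. Applying Theorem 3 to $v(t)/x(t)$ bounds the universal barrier of the corresponding cone:*

$$\Phi(x)\ \ge\ \ln(n!\,c_n)+N\ln\Big(\frac1{2\pi}\int_a^bW_v(t)^{1/N}\,x(t)^{-2/n}\,dt\Big).$$

## 4. Extensions

For odd $n$ the regular system does not lie in an affine hyperplane, so it provides no extremal curve. For $n=3$, Theorem 3 gives $L^6\le768\pi^4\,\mathrm{vol}\approx74810\,\mathrm{vol}$. The best constant is smaller. Put

$$S=\int_0^\pi\sin^{-1/2}\varphi\,d\varphi=\frac{\Gamma(1/4)^2}{\sqrt{2\pi}}.$$

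THEOREM 5. *Every convex $C^3$ curve in $\mathbf R^3$ satisfies*

$$L^6\ \le\ \frac{81}2\,S^4\,\mathrm{vol}(\mathrm{conv}\,\gamma).$$

*The constant $81S^4/2\approx30630$ cannot be decreased.*

The proof reduces the problem to an estimate for a Sturm–Liouville potential, of the kind studied by Egorov and Kondratiev [2].

**Proof.** By Lemma 3, assume that $\gamma$ is strongly convex. After a unimodular affine map, $\gamma(a)=0$ and $\gamma(b)=(0,0,1)$. Write $\gamma=(\eta,z)$ with $\eta\in\mathbf R^2$. In the limit, the last formula of Proposition 1 gives

$$6\,\mathrm{vol}(\mathrm{conv}\,\gamma)=\int_a^b\det[v(a),v,v',v(b)]\,dt=\int_a^b\det[\eta,\eta']\,dt=:T.\tag{4.1}$$

The integrand is positive on $(a,b)$. Choose a parameter $\tau\in(0,T)$ in which $\det[\eta,\eta']=1$. Then $\eta''=-\kappa\eta$ for some function $\kappa$, and

$$\det[v(a),v,v',v'']=z''+\kappa z,\qquad \det[v,v',v'',v(b)]=\kappa-(z''+\kappa z).$$

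Both determinants are positive. Hence $\kappa>0$, and $\zeta=z+z''/\kappa$ takes values in $(0,1)$. A direct calculation gives $W=\kappa^2\zeta'$. For any positive function $y$, Hölder's inequality now yields

$$L^6\ \le\ \Big(\int\zeta'\Big)\Big(\int\kappa y^2\Big)^2\Big(\int y^{-4/3}\Big)^3,\qquad \int\zeta'\le1.\tag{4.2}$$

Let $w=\det[v(a),v'(a),v,v(b)]$, with $v'(a)$ taken in the original parameter. This function is positive on $(0,T)$ and linear in $\eta$, so $w''+\kappa w=0$. For a Lipschitz function $y$ with compact support it follows that

$$\int(y'^2-\kappa y^2)=\int w^2\big((y/w)'\big)^2\ge0.$$

Applying this to $\max(y-\varepsilon,0)$ and letting $\varepsilon\to0$, we obtain $\int\kappa y^2\le\int y'^2$ for every smooth positive $y$ tending to zero at both ends.

Since $\int_0^\pi\sin^{3/2}\varphi\,d\varphi=S/3$, we may take

$$y=\sin^{3/2}\varphi,\qquad \tau=\lambda\int_0^\varphi\sin^{3/2}\psi\,d\psi,\qquad\lambda=\frac{3T}S.$$

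Then $\int y'^2=3S/(2\lambda)$ and $\int y^{-4/3}=\lambda S$. So (4.2) gives $L^6\le\frac{27}4S^4T$, as required.

To prove sharpness, keep this $y$ with $\lambda=1$ and $T=S/3$. Put

$$\kappa=-\frac{y''}y=\frac32\sin^{-5}\varphi,\qquad \eta=\Big(y,\ y\int_{T/2}^\tau y^{-2}\Big),$$

$$z(\tau)=\frac1S\int_{T/2}^\tau\big(1-\det[\eta(\tau),\eta'(\sigma)]\big)\,y(\sigma)^{-4/3}\,d\sigma.$$

Then $\det[\eta,\eta']=1$, $\eta''=-\kappa\eta$ and $\zeta'=y^{-4/3}/S$. The three integrands in (4.2) are proportional, and $\int\kappa y^2=3S/2$. Hence $L^6=\frac{27}4S^4T$.

The operator

$$f\mapsto\big(f+f''/\kappa\big)'=\Big(\frac1{\kappa y}\big(y^2(f/y)'\big)'\Big)'$$

annihilates $1$ and $\eta$, and sends $z$ to a positive function. By Rolle's theorem, a nontrivial combination of these four functions has at most three zeros in $(0,T)$. Since $W>0$, the compact subarcs of $\gamma=(\eta,z)$ are convex.

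As $\varphi\to0$, we have $\eta=(O(\varphi^{3/2}),O(\varphi))$ and $\eta'=(O(\varphi^{-1}),O(\varphi^{-3/2}))$. Thus $\det[\eta(\tau),\eta'(\sigma)]$ is bounded for $\tau\le\sigma\le T/2$, and tends to zero as $\tau\to0$ with $\sigma$ fixed. By dominated convergence and symmetry, $\gamma$ tends to $(0,0,\mp\frac12)$ at its ends.

The curve has finite length, since each coordinate is bounded and takes each value at most three times. The first formula in (4.1) therefore shows that the volumes of the convex hulls of exhausting subarcs tend to $T/6$. Their affine lengths tend to $L$. ∎

REMARK 2. *For one turn of a circular helix, $L^6/\mathrm{vol}=96\pi^4\approx9351$. The helix is thus far from extremal.*

Theorem 1 also gives a sharp inequality for differential equations of any order. For $n=1$ it is the known inequality for Hill's equation discussed in [12].

THEOREM 6. *Let $n\ge1$, and let the equation*

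$$y^{(n+1)}+q\,y^{(n-1)}+q_{n-2}\,y^{(n-2)}+\dots+q_0\,y=0$$

*have smooth $2\pi$-periodic coefficients. Suppose that every nonzero solution satisfies $y(t+2\pi)=(-1)^ny(t)$ and has at most $n$ zeros in $[0,2\pi)$. Then*

$$\frac1{2\pi}\int_0^{2\pi}q\,dt\ \le\ \frac{n(n+1)(n+2)}{24},$$

*with equality for the equation satisfied by $e(t)$.*

**Proof.** Let $v$ be a fundamental system with Wronskian $1$. It is a Chebyshev system on $[0,2\pi)$. Let $h=2\pi/p$ for an integer $p>n$, and put

$$D_h(t)=\det[v(t),v(t+h),\dots,v(t+nh)].$$

Apply Theorem 1 to $m$ equally spaced points, where $p$ divides $m$ and $J=\{0,m/p,\dots,nm/p\}$. As in (3.4), $\delta/\delta^0\to1/G_n$ when $m\to\infty$. Hence

$$\frac1{2\pi}\int_0^{2\pi}\ln D_h\,dt\ \ge\ \ln D_h^0,\qquad D^0_h=\frac1{G_n}\prod_{l=1}^n\Big(2\sin\frac{lh}2\Big)^{n+1-l}.\tag{4.3}$$

Here $D_h^0$ is the value of $D_h$ for the equation of $e(t)$. That equation has the constant coefficient $q^0=n(n+1)(n+2)/24$.

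Expand $D_h$ by Taylor's formula. The term of order $h^{N+1}$ is a multiple of $\det[v,\dots,v^{(n-1)},v^{(n+1)}]=0$. The term of order $h^{N+2}$ is a combination of

$$\det[v,\dots,v^{(n-1)},v^{(n+2)}]=-q,\qquad \det[v,\dots,v^{(n-2)},v^{(n)},v^{(n+1)}]=q.$$

Thus $D_h=h^N(1-\beta qh^2+O(h^3))$, where $\beta$ depends only on $n$. The formula for $D^0_h$ shows that $\beta>0$. Now let $p\to\infty$ in (4.3). ∎

## 5. Appendix. Proof of Theorem 4

Suppose that $\gamma=A\circ\gamma_0\circ\phi$. Then $\phi$ is $C^n$, because $\gamma_0$ is an immersion, so $\gamma$ and $A\circ\gamma_0$ have the same affine length. For equally spaced points on $A\circ\gamma_0$, Theorem 2 is an equality. Its limit (3.4) gives equality in Theorem 3.

For the converse we pass to the limit in (3.3). For a convex $C^n$ curve with $L>0$, put

$$\phi(t)=\frac{2\pi}L\int_a^tW^{1/N},\qquad \rho=\frac{(L/2\pi)^N}{G_n},$$

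$$P(s;t)=\det[v(s),v(t_1),v'(t_1),\dots,v(t_k),v'(t_k)].$$

Let $Q(s;t)$ be the same determinant with $e\circ\phi$ in place of $v$. Both are nonnegative. We claim that

$$\frac1{2\pi}\int_a^b\!\int_{t_1<\dots<t_k}\big(\sqrt P-\sqrt{\rho Q}\,\big)^2\,\phi'(s)\,dt\,ds\ \le\ n!\Big(\mathrm{vol}(\mathrm{conv}\,\gamma)-c_n(L/2\pi)^N\Big).\tag{5.1}$$

First let $\gamma$ be strongly convex. The left side of (5.1) does not depend on the parametrization, so we may use the parameter and the nodes from the proof of Theorem 3. Discard from (3.3) the terms containing the pair $\{m,1\}$. In the other terms, $p_\theta=h^k(P+o(1))$ and $p^0_\theta=h^k(Q+o(1))$ uniformly. Since $1/\nu=h/2\pi$, these terms form a Riemann sum for the left side of (5.1), and the claim follows from (3.4).

For a general curve, apply this to the curves $\gamma_l$ of Lemma 3. The integrands converge pointwise, so Fatou's lemma gives (5.1).

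Now suppose that equality holds in Theorem 3. Then $L>0$, since the volume is positive. Let $E=\{s\in(a,b):\phi'(s)>0\}$. Its image under $\phi$ is dense in $[0,2\pi]$. By (5.1) and continuity, $P=\rho Q$ for all $s\in E$.

For distinct $t_j\in E$, formula (2.1) shows that $Q(\,\cdot\,;t)$ is a positive multiple of

$$\prod_{j=1}^k\big(1-\cos(\phi(\cdot)-\phi(t_j))\big).$$

These products span all trigonometric polynomials of degree at most $k$ in $\phi$. Indeed, their span contains, as limits, all translates of $(1-\cos\phi)^k$, whose Fourier coefficients of orders $-k,\dots,k$ are nonzero.

Since $P$ is linear in $v(s)$, there is a matrix $B$ with

$$Bv(s)=e(\phi(s)),\qquad s\in E.$$

Comparing determinants gives $\det B>0$. So $\gamma=A\circ\gamma_0\circ\phi$ on $E$, for an orientation-preserving affine bijection $A$. In particular, $\mathrm{conv}\,\gamma\supset\mathrm{conv}(A\circ\gamma_0)$. Since $W$ and $\phi'$ vanish on $(a,b)\setminus E$, the two curves have the same affine length. Their convex hulls therefore have equal volumes, and coincide.

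It remains to treat $s\notin E$. We know that $Bv(s)\in\mathrm{conv}\,e$. Choose $s_1,\dots,s_n\in E$ so that $s_1,s,s_2,\dots,s_n$ are in cyclic order. As $n$ is even, convexity gives

$$\det[Bv(s),e(\phi(s_1)),\dots,e(\phi(s_n))]\le0.$$

Let all $\phi(s_j)$ tend to $\phi(s)$ modulo $2\pi$. By (2.1), after division by a positive factor this inequality becomes $\ell(Bv(s))\le0$, where $\ell$ is the linear functional with

$$\ell(e(t))=\big(1-\cos(t-\phi(s))\big)^k.$$

On $\mathrm{conv}\,e$ this functional is nonnegative and vanishes only at $e(\phi(s))$. Hence $Bv(s)=e(\phi(s))$ for all $s$. ∎

## REFERENCES

[1] W. Blaschke, *Vorlesungen über Differentialgeometrie II: Affine Differentialgeometrie*, Springer, Berlin, 1923.

[2] Yu. Egorov and V. Kondratiev, *On Spectral Theory of Elliptic Operators*, Birkhäuser, Basel, 1996.

[3] L. Faybusovich and M. Gekhtman, *Calculation of universal barrier functions for cones generated by Chebyshev systems over finite sets*, SIAM J. Optim., 14 (2004), pp. 965–979.

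[4] P. T. Gressman, *On the Oberlin affine curvature condition*, Duke Math. J., 168 (2019), pp. 2075–2126.

[5] S. Karlin and W. J. Studden, *Tchebycheff Systems: With Applications in Analysis and Statistics*, Interscience, New York, 1966.

[6] S. N. Karp, *Moment curves and cyclic symmetry for positive Grassmannians*, Bull. London Math. Soc., 51 (2019), pp. 900–916.

[7] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[8] A. A. Nudelman, *Isoperimetric problems for the convex hulls of polygonal lines and curves in higher-dimensional spaces*, Mat. Sb., 96(138) (1975), pp. 294–313.

[9] D. M. Oberlin, *Affine dimension: measuring the vestiges of curvature*, Michigan Math. J., 51 (2003), pp. 13–26.

[10] A. Rényi and R. Sulanke, *Über die konvexe Hülle von n zufällig gewählten Punkten*, Z. Wahrscheinlichkeitstheorie verw. Gebiete, 2 (1963), pp. 75–84.

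[11] I. J. Schoenberg, *An isoperimetric inequality for closed curves convex in even-dimensional Euclidean spaces*, Acta Math., 91 (1954), pp. 143–164.

[12] S. Tabachnikov, *Variations on R. Schwartz's inequality for the Schwarzian*, Discrete Comput. Geom., 46 (2011), pp. 724–742.
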